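# Sparse Legendre expansions from Fourier samples: the number of samples and the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many Fourier coefficients on $[-1,1]$ are needed to recover a function that is compressible to $s$ Legendre polynomials of degree less than $M$. The answer is $\min\{s^2,\sqrt{sM}\}$. With suitably chosen frequencies of size $O(sM)$, infinite-dimensional $l^1$ minimization attains this count, and its error on exact data is at most four times the best $(s,M)$-term approximation error in $l^1$. Conversely, consider any nonadaptive choice of Fourier coefficients, deterministic or random, and any decoder whose error is at most a fixed power of $M$ times this approximation error. Such a method cannot improve the number of samples or the largest frequency by more than logarithmic factors.

We also show that the stable sampling rate for sparse expansions has exact order $sM$. The balancing property of Adcock and Hansen requires a bandwidth of order at least $M^2$ for this problem, and is therefore not necessary for sparse recovery.

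## 1 Introduction

Infinite-dimensional compressed sensing, developed by Adcock and Hansen [2], recovers a signal that is sparse in one orthonormal basis from some of its coefficients in another. It has two costs: the number of samples, and the *bandwidth* from which they are taken. In [2] the first is controlled by coherence. The second is controlled by the *balancing property*, which requires in particular that the available rows of the change of basis matrix be nearly an isometry on its first $M$ columns. It is suggested in [2, §6.2] that this requirement is probably necessary.

The examples of compressed sensing in [2] use Fourier samples and wavelets. A second pair, Fourier samples and Legendre polynomials, appears there only without sparsity [2, §4.5]. For that pair, stable recovery of $M$ coefficients needs a bandwidth of order $M^2$. This suggests the following question. *If only $s$ of the $M$ Legendre coefficients are significant, how much bandwidth and how many samples are really needed?*

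Let $U$ be the matrix taking Legendre coefficients to Fourier coefficients, and let $Q_\Omega$ be the restriction to a finite set $\Omega\subset\mathbb Z$. Call $x$ *$(s,M)$-sparse* if it has at most $s$ nonzero entries, all with index less than $M$. Consider

$$
\min_{\eta\in l^1}\|\eta\|_1\quad\text{subject to}\quad Q_\Omega U\eta=Q_\Omega Ux. \tag{1.1}
$$

The following is a consequence of the results in §4.

**Theorem 1.1.** *Let $M\ge2$ and $1\le s\le M$. Let $m_*(s,M)$ be the least size of a set $\Omega$ for which every $(s,M)$-sparse $x$ is the unique solution of (1.1). Then, with universal constants $c,C>0$,*

$$
c\min\Big\{\frac{s^2}{\log M},\sqrt{sM}\Big\}\le m_*(s,M)\le C\min\{s^2,\sqrt{sM}\}\log^5M .
$$

*The upper bound is achieved with frequencies $|k|\le CsM$. Every set with this recovery property contains a frequency $|k|\ge csM/\log M$.*

Thus, up to logarithms, the cost is quadratic in $s$ until $s=M^{1/3}$, and thereafter it is the geometric mean of $s$ and $M$. Theorem 4.3 shows that this is a property of the two bases rather than of $l^1$ minimization.

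### 1.1 Relation to other work and contributions of the paper

Without sparsity, sufficiency of the bandwidth $M^2$ was proved in [10, 1]. Adcock, Hansen and Shadrin [4] showed that at bandwidth $N$ the condition number is at least $\exp(cM^2/N)$. Theorem 4.1 extends both results to every sparsity, with $sM$ in place of $M^2$. Balancing conditions restricted to sparse supports have been used as hypotheses, for example in [6].

Coherence-based variable density sampling was developed in [3, 12, 7]. Jones, Adcock and Hansen [11] identified the rate $|k|^{-2/3}$ for the coherence of the $k$th Fourier–Legendre row. Inserted in [7, Theorem 2.10], this rate leads to $sM^{1/3}$ samples, up to logarithms, for signals confined to degrees below $M$. Finotti and Santacesaria [8] showed that $O(M\log M)$ random samples suffice without sparsity. For $s=M^\alpha$, our count improves on the smaller of these two bounds by a power of $M$ whenever $0\le\alpha<1$ and $\alpha\ne1/3$. We know of no earlier lower bound for this pair that exceeds $s$ by a power.

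Recovery from *point values* is a different problem. There Rauhut and Ward [17] obtain a count nearly linear in $s$, and Tran and Webster [19] obtain a nearly quadratic upper bound for uniformly distributed points.

Our lower bounds use polynomials in $1/k$, as in [4], and a dimension count in the spirit of H. J. Landau [14]. The new step is to construct many spaces of *sparse* expansions with almost disjoint spectra. Our upper bounds use the concentration inequality of [7] and the random sign flattening of [5]. The main new step there is to sample frequencies in pairs, whose differences cancel the large entries of $U$.

## 2 Where do the exponents come from?

This section is informal and is not used in the proofs.

Near $t\in(-1,1)$, the Legendre polynomial of degree $n$ oscillates with frequency about $n/\sqrt{1-t^2}$. A combination of $s$ consecutive degrees can be localized to an interval of length $1/s$ in the variable $\arccos t$. If the degrees are of order $M$ and we localize at an endpoint, the frequencies are of order $sM$. This gives the bandwidth.

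Now localize to $|t|\le1/p$, where the local frequency is nearly stationary. We obtain a space of dimension $s/p$ whose spectrum has width $s+M/p^2$. If $p\le\min\{s,\sqrt{M/s}\}$, then varying the degrees gives about $p^2$ such spaces with disjoint spectra. Each needs its own samples, so $sp$ samples are needed in all. The largest permitted $p$ gives $\min\{s^2,\sqrt{sM}\}$.

The stationary point $t=0$ also causes the large entries of $U$. Subtracting the samples at $k$ and $k+d$ multiplies the signal by $e^{-\mathrm i\pi dt}-1$, which vanishes at that point.

## 3 Notation and definitions

Throughout, $M\ge2$ and $1\le s\le M$. The letters $c,C$ denote positive universal constants which may change between occurrences, and $\|\cdot\|$ is the $l^2$ or $L^2$ norm.

Let $\{\varphi_n\}_{n\ge0}$ be the orthonormal Legendre polynomials on $[-1,1]$, and let $\psi_k(t)=2^{-1/2}e^{\mathrm i\pi kt}$ for $k\in\mathbb Z$. The unitary matrix $U:l^2(\mathbb N_0)\to l^2(\mathbb Z)$ has entries

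$$
u_{kn}=\langle\varphi_n,\psi_k\rangle=(-\mathrm i)^n\sqrt{2n+1}\,j_n(\pi k).
$$

Here $j_n$ is the spherical Bessel function: $j_n(z)=\sqrt{\pi/(2z)}\,J_\nu(z)$ for $z>0$, where $\nu=n+\frac12$. For $x\in l^2$ put

$$
f_x=\sum_nx_n\varphi_n,\qquad F_x(z)=2^{-1/2}\int_{-1}^1f_x(t)e^{-\mathrm izt}\,dt .
$$

Then $(Ux)_k=F_x(\pi k)$ and $\pi\|x\|^2=\int_{\mathbb R}|F_x|^2$.

We write $P_M$ for the projection onto the coordinates $0,\dots,M-1$, and $Q_N$ for $Q_{\{|k|\le N\}}$. Let $\Sigma_{s,M}$ be the set of $(s,M)$-sparse vectors, and let

$$
\sigma_{s,M}(x)=\min\{\|x-\eta\|_1:\eta\in\Sigma_{s,M}\}.
$$

**Definition 3.1.** For an integer $N\ge1$ let

$$
\theta_{s,M}(N)=\min\{\|Q_NUx\|:x\in\Sigma_{s,M},\ \|x\|=1\}.
$$

The *sparse stable sampling rate* at level $\vartheta\in(0,1)$ is the least $N$ with $\theta_{s,M}(N)\ge\vartheta$.

## 4 Main results

### 4.1 The bandwidth

**Theorem 4.1.** *For all $N\ge1$,*

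$$
1-C\frac{sM}{N}\le\theta_{s,M}(N)^2\le C\exp\Big(-c\frac{sM}{N}\Big).
$$

*In particular, at any fixed level the sparse stable sampling rate has exact order $sM$.*

### 4.2 The number of samples

**Theorem 4.2.** *There are a number $\tau\le CM\log M$ and a set $\Omega\subset\{|k|\le CsM\}$ with*

$$
|\Omega|\le C\min\{s^2,\sqrt{sM}\}\log^5M
$$

*such that the following holds. If $x\in l^1$ and $\|y-Q_\Omega Ux\|\le\varepsilon$, then every solution $\hat x$ of*

$$
\min_{\eta\in l^1}\|\eta\|_1\quad\text{subject to}\quad\|Q_\Omega U\eta-y\|\le\varepsilon
$$

*satisfies*

$$
\|\hat x-x\|_1\le4\sigma_{s,M}(x)+8\sqrt s\,\tau\varepsilon,\qquad
\|P_M(\hat x-x)\|\le\frac{\sigma_{s,M}(x)}{\sqrt s}+4\tau\varepsilon. \tag{4.1}
$$

*The same estimates hold for every finite set containing $\Omega$.*

Minimizers exist by weak* compactness. Neither $x$ nor $\hat x$ is assumed to have finite support.

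**Theorem 4.3.** *Let $\Lambda\ge1$ and $L=\log(\Lambda M)$. Assume one of the following.*

*(a) $\Omega$ is a random finite subset of $\mathbb Z$ whose law does not depend on the signal. There are Borel maps $\mathcal D_\Omega:\mathbb C^\Omega\to l^2$ such that, for each fixed $x\in l^1$, with probability at least $2/3$,*

$$
\|\mathcal D_\Omega(Q_\Omega Ux)-x\|\le\Lambda\,\sigma_{s,M}(x). \tag{4.2}
$$

*(b) $\Lambda=1$, and $\Omega$ is a fixed finite set for which each $x\in\Sigma_{s,M}$ solves (1.1).*

*Then*

$$
\mathbb E|\Omega|\ge c\min\{s^2/L,\sqrt{sM}\}.
$$

*If moreover $\Omega\subset\{|k|\le N\}$ almost surely, where $N\ge1$, then $N\ge csM/L$.*

Theorem 1.1 follows from Theorems 4.2 and 4.3(b), since the frequency $0$ alone cannot detect $\varphi_1$.

**Remark 4.1** Condition (6.3) in the balancing property of [2] implies $\theta_{M,M}(N)^2\ge3/4$, and hence $N\ge cM^2$. Theorem 4.2 applies to the full set $\{|k|\le CsM\}$. So when $s/M$ is small, that condition is not necessary for sparse recovery.

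**Remark 4.2** The guarantee of [2, Theorem 7.3], for $m$ samples drawn from the first $N$, has the form (4.2) with $\Lambda=8(1+2N/m)$. The sets in Theorem 4.2 give $\Lambda=4$, for all signals at once.

**Remark 4.3** The sets in Theorem 4.2 are obtained by random selection, and we have not determined the best power of the logarithm. Theorem 4.3 does not cover adaptive sampling, or mere injectivity on exactly sparse vectors.

## 5 Preliminary estimates

For $z>0$ and $|t|<1$ put

$$
w_n(z)=zj_n(z),\qquad A_n(z)=1-\frac{n(n+1)}{z^2},\qquad W(t)=(1-t^2)^{-1/4}.
$$

Then $w_n''+A_nw_n=0$. We use the following known inequalities, valid for $z,\alpha>0$:

$$
|j_n(z)|\le\Big(\frac{ez}{2n}\Big)^n\quad(n\ge1),\qquad |J_\nu(\nu/\cosh\alpha)|\le e^{-\nu(\alpha-\tanh\alpha)}, \tag{5.1}
$$

$$
|J_\nu(z)|\le\min\{z^{-1/3},\nu^{-1/3}\},\qquad |A_n(z)|^{1/4}|w_n(z)|\le1, \tag{5.2}
$$

$$
|\varphi_n|\le W,\qquad|\varphi_n''|\le C(n+1)^2W^5. \tag{5.3}
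$$

For (5.1) see [16, (10.14.4), (10.14.5)]. The bounds (5.2) are due to L. J. Landau [15] and Krasikov [13, Theorem 5], respectively. For (5.3) see [18, Theorems 7.3.3 and 7.32.2], the latter applied to the Jacobi polynomial $P_{n-2}^{(2,2)}$.

The next three lemmas are proved in the Appendix.

**Lemma 5.1.** *For $k\in\mathbb Z$ and integers $n\ge0$, $d\ge1$:*

*(i) $|u_{kn}|^2\le C\big[(1+|k|)(1+|n-\pi|k||)\big]^{-1/2}$.*

*(ii) $|u_{k+d,n}-u_{kn}|^2\le Cd/(1+|k|)$.*

*(iii) $|u_{kn}|\le2^{-n}$ if $n\ge20|k|$.*

*(iv) $|u_{kn}|^2\le C(n+1)/k^2$ if $|k|>n$.*

*(v) If $I\subset(0,\infty)$ is a closed interval with $|I|\le1$ on which $A_n>0$, then $\int_Iw_n^2\ge c|I|^3\min_IA_n$.*

Part (ii) is the cancellation described in §2. Note that it is uniform in $n$.

Fix an even $\omega\in C_c^\infty(-1,1)$ with $0\le\omega\le1$ and $\omega(0)=1$, and let

$$
V_Nf=\sum_k\omega(k/N)\langle f,\psi_k\rangle\psi_k .
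$$

The following estimate takes the place of the balancing property.

**Lemma 5.2.** *For $n\ge0$ and $N\ge1$,*

$$
\int_{-1}^1|\varphi_n-V_N\varphi_n|\,W\,dt\le C\Big(\frac{n+1}N+\frac1{\sqrt N}\Big).
$$

The last lemma selects rows of a matrix when each row is the sum of a part with small norm and a part with small entries.

**Lemma 5.3.** *Let $(Bh)_i=\langle h,b_i\rangle$ for $1\le i\le R$, where $b_i\in l^2$ and $\|b_i\|\le2$. Let $r\ge1$, $0<\delta\le1$ and $M'\in\mathbb N$. Suppose that $b_i=b_i'+b_i''$, where*

$$
b_i'=P_{M'}b_i',\qquad\|b_i'\|^2\le\gamma_i,\qquad r\|b_i''\|_\infty^2\le\gamma_i,
$$

*with $\gamma_i>0$ and $\Gamma=\sum_i\gamma_i\ge1$. Put*

$$
\tau_B=(2\Gamma/\min_i\gamma_i)^{1/2},\qquad L_B=\log(R+M'+r+\Gamma+\tau_B+\delta^{-1}).
$$

*Then there is a set $I$ of at most $C\delta^{-2}\Gamma L_B^4$ rows such that the corresponding submatrix $B_I$ satisfies*

$$
\|Bh\|\le\tau_B\|B_Ih\|+r^{-1/2}\|h\|_1+\delta\|P_{M'}h\|,\qquad h\in l^1. \tag{5.4}
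$$

*If all $b_i'$ vanish, take $M'=\delta=1$. Then the last term can be omitted, and $C\Gamma L_B^3$ rows suffice.*

## 6 Proofs of Theorems 4.1 and 4.3

### 6.1 The idea

Multiplying a column of $U$ by a polynomial in $1/k$ produces the samples of an exactly sparse vector.

**Lemma 6.1.** *Let $q$ be a polynomial of degree at most $r<n$. There is a vector $x$, supported in $\{n-r,\dots,n+r\}$ and depending linearly on $q$, such that $F_x(z)=q(1/z)F_{e_n}(z)$. Moreover $(Ux)_0=0$.*

*Proof.* Apply the recurrence $z^{-1}j_i=(j_{i-1}+j_{i+1})/(2i+1)$ at most $r$ times. The last assertion holds because $(Ux)_0=x_0$. $\square$

### 6.2 Proof of Theorem 4.1

For $N\ge M$ and a unit vector $x\in\Sigma_{s,M}$, Lemma 5.1(iv) and the Cauchy–Schwarz inequality give $\|Q_N^\perp Ux\|^2\le CsM/N$. This proves the left inequality, which is trivial for $N<M$. We prove the right inequality in two steps.

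**Step I ($N\ge M$).** We may assume that $sM/N$ exceeds a large constant. Let $n=\lfloor M/2\rfloor$ and $r=\lfloor s/10\rfloor\le n/4$. Let $p$ be the least odd integer with $p\ge2e\pi N/n$, and let $\ell=\lfloor r/p\rfloor$. Then $34\le p\le CN/M$ and $\ell\ge\max\{1,csM/N\}$.

With $T_p$ the Chebyshev polynomial, Lemma 6.1 gives $x\in\Sigma_{s,M}$ such that $F_x=qF_{e_n}$, where

$$
q=\Big(\frac{T_p(\xi)}{p\xi}\Big)^\ell,\qquad\xi=\frac n{2z}.
$$

If $0<p\xi\le1$, then $|T_p(\xi)|=\sin(p\arcsin\xi)\ge p\xi\sin1$, so $|q|\ge e^{-\ell/5}$. Lemma 5.1(v), applied to unit intervals, gives

$$
\|x\|^2\ge ce^{-2\ell/5}\,n\int_{pn}^\infty\frac{w_n(z)^2}{z^2}\,dz\ge\frac{c\,e^{-2\ell/5}}p. \tag{6.1}
$$

Now let $z=\pi k$ with $1\le|k|\le N$, so that $p|\xi|\ge e$. If $|\xi|\le1$, then

$$
|q|^2\le e^{2-2\ell}(p\xi)^{-2}\le Ce^{-2\ell}k^2/(pn)^2 .
$$

By Lemma 5.1(iv) and unitarity, $\sum_{|k|\le N}k^2|u_{kn}|^2\le n^2+CNn$. These frequencies therefore contribute at most $Ce^{-2\ell}/p$ to $\|Q_NUx\|^2$.

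If $|\xi|>1$, then $|q|\le(2|\xi|)^{n/4}$, and (5.1) gives

$$
|q\,u_{kn}|\le\sqrt{2n+1}\,(2|\xi|)^{n/4}\Big(\frac e{4|\xi|}\Big)^n\le\sqrt{2n+1}\,(0.81)^n .
$$

There are fewer than $n$ such frequencies. Since $p\le n$ and $\ell\le n/100$, they also contribute at most $Ce^{-2\ell}/p$. Comparison with (6.1) yields $\theta_{s,M}(N)^2\le Ce^{-\ell}$.

**Step II ($N<M$).** If $N\ge M/100$, use $\theta_{s,M}(N)\le\theta_{s,M}(M)$ and Step I. If $s>2N+1$, then $\theta_{s,M}(N)=0$. In the remaining case $sM/N\le3M$, and Lemma 5.1(iii) gives $\|Q_NUe_{M-1}\|^2\le(2N+1)4^{1-M}$. $\square$

### 6.3 Sparse spaces with almost disjoint spectra

**Proposition 6.2.** *Let $p\ge23$ and $\ell\ge1$ be integers with $9\ell p\le s$ and $80\ell p^3\le M$. There are at least $cp^2$ pairwise disjoint sets $Z_i\subset\{|k|\le M\}$, and $\ell$-dimensional subspaces $E_i\subset\Sigma_{s,M}$, such that*

$$
\|Q_{Z_i}^\perp Ux\|\le CM^4e^{-2\ell}\|x\|,\qquad x\in E_i.
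$$

*Proof.* **Step I (the construction).** Fix an integer $n\in[M/4,M/2]$ and put

$$
\xi=\nu/z,\qquad Y=p^2(1-\xi^2),\qquad r=4\ell p .
$$

Let $G_p$ be the polynomial of degree $p-1$ defined by $G_p(\cos\phi)=\sin(p\phi)/(p\sin\phi)$. For a polynomial $g$ of degree less than $\ell$, let

$$
q=G_p(\xi)^{4\ell}g(Y).
$$

This has degree at most $r$ in $1/z$. Since $2r+1\le s$ and $r\le M/20$, Lemma 6.1 gives $x\in\Sigma_{s,M}$ with $F_x=qF_{e_n}$. These vectors form an $\ell$-dimensional space $E$. Let $Z$ be the set of $k\ne0$ for which $|Y|\le256$ at $z=\pi k$.

Normalize $g$ by $\max_{[1/2,1]}|g|=1$. Chebyshev's growth inequality then gives $|g(Y)|\le(16|Y|)^\ell$ for real $Y$ with $|Y|\ge1$.

**Step II (the norm of $x$).** Suppose that $z>0$ and $Y\in[1/2,1]$. Then $z\le2\nu$, $A_n\ge Y/p^2\ge1/(2p^2)$ and $G_p^4\ge\sin^4(1)\ge1/2$.

By Markov's inequality for polynomials, $|g|\ge1/2$ on a subinterval of $[1/2,1]$ of length $1/(8\ell^2)$. Since $dz/dY\ge\nu/(2p^2)$ and $\ell p\le M/80$, the corresponding values of $z$ contain an interval of length $1/M$. There $|F_x|^2\ge c4^{-\ell}M^{-1}w_n^2$, so Lemma 5.1(v) gives

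$$
\|x\|\ge c\,2^{-\ell}M^{-3}. \tag{6.2}
$$

**Step III (the samples outside $Z$).** If $Y>256$, then $|G_p|\le Y^{-1/2}$, and hence $|q|\le16^{-\ell}$. These frequencies contribute at most $16^{-2\ell}$ to $\|Ux\|^2$.

If $Y<-256$, write $|\xi|=\cosh\alpha$ with $\alpha>0$. Then $|Y|=p^2\sinh^2\alpha$, so $\alpha\ge1/p$. Moreover $|G_p|\le e^{p\alpha}|Y|^{-1/2}$, and so $|q|\le e^{r\alpha}16^{-\ell}$. The function $1-\tanh(\alpha)/\alpha$ is increasing, and it is at least $1/(5p^2)$ at $\alpha=1/p$. Therefore

$$
\nu(\alpha-\tanh\alpha)\ge\frac{M\alpha}{20p^2}\ge r\alpha .
$$

Since $|u_{kn}|=\sqrt{\nu/|k|}\,|J_\nu(\pi|k|)|$, (5.1) gives $|q\,u_{kn}|\le\sqrt M\,16^{-\ell}$. There are at most $M$ such frequencies.

Thus $\|Q_Z^\perp Ux\|\le2M\,16^{-\ell}$. Together with (6.2), this is the required estimate.

**Step IV (disjointness).** On $Z$ we have $|1-\xi^2|\le256/p^2\le1/2$, and hence $|\pi|k|-\nu|\le256\nu/p^2$. In particular $|k|\le M$, and values of $n$ more than $512M/p^2$ apart give disjoint sets. As $M\ge p^2$, the interval $[M/4,M/2]$ contains at least $cp^2$ integers with this spacing. $\square$

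### 6.4 Proof of Theorem 4.3

**Step I (compressible trigonometric polynomials).** We claim that there are integers $\ell,T$ with

$$
\ell T\ge c\min\{s^2/L,\sqrt{sM}\},
$$

disjoint sets $Z_1,\dots,Z_T\subset\mathbb Z$, and $\ell$-dimensional spaces $E_i'\subset l^1$, such that

$$
\operatorname{supp}(Ux)\subset Z_i,\qquad\sigma_{s,M}(x)\le\frac{\|x\|}{4\Lambda\sqrt\ell},\qquad x\in E_i'. \tag{6.3}
$$

Let $p=\lfloor\min\{s/(C_0L),\sqrt{M/s}\}\rfloor$, where $C_0$ is a large universal constant. If $p<23$, then $\min\{s^2/L,\sqrt{sM}\}\le Cs$. In this case take $T=1$, $\ell=s$, $Z_1=\mathbb Z$ and $E_1'=\operatorname{span}\{e_0,\dots,e_{s-1}\}$.

Otherwise let $\ell=\lfloor s/(80p)\rfloor\ge C_0L/160$. Proposition 6.2 applies and gives $\ell T\ge csp$, which is large enough. For a unit vector $x\in E_i$ put $x'=U^*Q_{Z_i}Ux$. Then $\|x-x'\|\le CM^4e^{-2\ell}$. By Lemma 5.1(iii), the entries of $x-x'$ with $n\ge20M$ are at most $\sqrt{2M+1}\,2^{-n}$ in modulus. Since $\ell\le M$, we obtain

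$$
\|x-x'\|_1\le CM^5e^{-2\ell}\le\frac1{8\Lambda\sqrt\ell}
$$

when $C_0$ is large. In particular $\|x'\|\ge1/2$. So $E_i'=U^*Q_{Z_i}UE_i$ has dimension $\ell$ and satisfies (6.3).

**Step II (the number of samples).** If $|\Omega\cap Z_i|<\ell$, there is a unit vector $v\in E_i'$ with $Q_\Omega Uv=0$.

In case (b) this is impossible. Indeed, $\sigma_{s,M}(v)<\|v\|_1/2$, so $v$ has an $(s,M)$-sparse restriction $v_S$ with $\|v_S-v\|_1<\|v_S\|_1$. But $v_S-v$ and $v_S$ have the same samples.

In case (a), suppose that $\mathbb E|\Omega\cap Z_i|\le\ell/4$. Then such a $v$ exists with probability at least $3/4$. Draw $x$ uniformly from the unit sphere of $E_i'$, independently of $\Omega$, and condition on an $\Omega$ for which $v$ exists. The reflection

$$
x\mapsto x^*=x-2\langle x,v\rangle v
$$

preserves the samples and the law of $x$. It also preserves the event $|\langle x,v\rangle|^2>1/(16\ell)$, which has probability $(1-1/(16\ell))^{\ell-1}\ge15/16$. On this event, (6.3) shows that (4.2) cannot hold for both $x$ and $x^*$.

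Hence (4.2) fails with total probability at least $\frac34\cdot\frac{15}{32}>\frac13$. By Fubini's theorem this contradicts (a). In both cases, therefore, $\mathbb E|\Omega\cap Z_i|\ge\ell/4$ for every $i$. Summing over $i$ proves the first assertion.

**Step III (the bandwidth).** We may assume $N\le sM\le M^2$. Write $\theta=\theta_{s,M}(N)$, let $x$ attain the minimum in Definition 3.1, and put $v=x-U^*Q_NUx$. Then $Q_\Omega Uv=0$ almost surely. Lemma 5.1(iii) and the Cauchy–Schwarz inequality give $\|U^*e_k\|_1\le C\sqrt{1+|k|}$, so $\|v-x\|_1\le CN\theta$.

If $\theta\le c/(\Lambda M^2)$ with $c$ small, then $v\ne0$ and $\sigma_{s,M}(v)\le\|v\|/(4\Lambda)$. This contradicts (b) as in Step II. It also contradicts (a), since (4.2) cannot hold for both $v$ and $-v$. Hence $\theta>c/(\Lambda M^2)$, and Theorem 4.1 gives $sM/N\le CL$. $\square$

## 7 Proof of Theorem 4.2

### 7.1 The key inequality

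Call $\Omega$ *$(r,M,\tau)$-admissible* if

$$
\|P_Mh\|\le\tau\|Q_\Omega Uh\|+r^{-1/2}\|h\|_1,\qquad h\in l^1. \tag{7.1}
$$

This is a form of the robust null space property [9, Chapter 4], and it passes to supersets.

Admissibility with $r=16s$ implies (4.1). To see this, let $h=\hat x-x$, and let $S$ be the support of a best $(s,M)$-term approximation of $x$. Minimality of $\hat x$ gives $\|h\|_1\le2\|h_S\|_1+2\sigma_{s,M}(x)$, while (7.1) gives

$$
\|h_S\|_1\le\sqrt s\,\|P_Mh\|\le2\sqrt s\,\tau\varepsilon+\tfrac14\|h\|_1 .
$$

These prove the first estimate in (4.1). Inserting it in (7.1) proves the second.

The theorem therefore follows from the next result, using part (i) for $s\le M^{1/3}$ and part (ii) otherwise.

**Proposition 7.1.** *Let $1\le r\le16M$. There are $(r,M,\tau)$-admissible sets $\Omega\subset\{|k|\le CrM\}$ of each of the following kinds:*

*(i) $|\Omega|\le Cr^2\log^4M$ and $\tau\le Cr\sqrt M\log M$;*

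*(ii) $|\Omega|\le C\sqrt{rM}\log^5M$ and $\tau\le C\sqrt{rM}\log M$.*

### 7.2 Proof of Proposition 7.1

Let $C_0$ be a large universal constant and $N=\lceil C_0rM\rceil$. Write

$$
(\nabla_dy)_k=y_{k+d}-y_k,\qquad\beta_d(t)=e^{-\mathrm i\pi dt}-1 .
$$

Multiplication by $\beta_d$ acts as $\nabla_d$ on Fourier coefficients, and $|\beta_d|^2=4\sin^2(\pi dt/2)$. In each application of Lemma 5.3 below we have $L_B\le C\log M$.

**Step I (a common reduction).** Fix $h\in l^1$ with $P_Mh\ne0$. Let $S$ index the $\min\{M,\lceil16r\rceil\}$ largest entries of $P_Mh$, so that $\|P_Mh-h_S\|\le\|h\|_1/(4\sqrt r)$. Put

$$
x=h_S/\|h_S\|,\qquad f=f_x,\qquad g=f_h,\qquad v=V_Nf .
$$

Then $\|h_S\|=\langle g,f\rangle$, $\|x\|_1\le\sqrt{17r}$ and $\|v\|\le1$. By (5.3), $|g|\le\|h\|_1W$. Since $r\le16M$, Lemma 5.2 gives

$$
\int|f-v|W\le C\sqrt r\Big(\frac MN+\frac1{\sqrt N}\Big)\le\frac1{16\sqrt r}.
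$$

For any function $0\le\chi\le1$, the decomposition $f=\chi f+(1-\chi)v+(1-\chi)(f-v)$ now yields

$$
\|P_Mh\|\le|\langle g,\chi f\rangle|+|\langle g,(1-\chi)v\rangle|+\frac5{16\sqrt r}\|h\|_1. \tag{7.2}
$$

The two parts of the proposition use different functions $\chi$.

**Step II (proof of (i)).** Let $D\in[C_0r,2C_0r)$ be a power of two, and let $d$ range over $1,2,4,\dots,D/2$. The normalized Fejér kernels

$$
\Phi_d(t)=\frac{\sin^2(\pi dt/2)}{d^2\sin^2(\pi t/2)}
$$

satisfy $\Phi_1=1$ and $\Phi_d-\Phi_{2d}=\frac14\Phi_d|\beta_d|^2$. Hence

$$
1-\Phi_D=\tfrac14\sum_d\Phi_d|\beta_d|^2. \tag{7.3}
$$

Take $\chi=\Phi_D$. Since $\Phi_D\le\min\{1,(Dt)^{-2}\}$, we have $\int\Phi_DW^2\le C/D$. Thus

$$
|\langle g,\chi f\rangle|\le\frac{C\|x\|_1\|h\|_1}D\le\frac{\|h\|_1}{16\sqrt r}.
$$

By (7.3),

$$
\langle g,(1-\chi)v\rangle=\tfrac14\sum_d\langle\beta_dg,\Phi_d\beta_dv\rangle,\qquad\sum_d\|\Phi_d\beta_dv\|^2\le4 .
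$$

Each $\Phi_d\beta_dv$ is a trigonometric polynomial of degree at most $N+D\le2N$. Let $B$ be the matrix obtained by stacking the matrices $Q_{2N}\nabla_dU$. The Cauchy–Schwarz inequality and (7.2) give

$$
\|P_Mh\|\le\tfrac12\|Bh\|+\tfrac38r^{-1/2}\|h\|_1,\qquad h\in l^1. \tag{7.4}
$$

By Lemma 5.1(ii), we may apply Lemma 5.3 to $B$ with all $b_i'=0$ and

$$
\gamma_{d,k}=\frac{Crd}{1+|k|},\qquad\Gamma\le Cr^2\log M,\qquad\tau_B^2\le CDN\log M .
$$

It selects at most $Cr^2\log^4M$ rows $(d,k)$. Put both $k$ and $k+d$ in $\Omega$ for each selected row. Then $\|B_Ih\|^2\le4(\log_2D)\|Q_\Omega Uh\|^2$, and (i) follows from (5.4) and (7.4).

**Step III (separating the low frequencies).** For (ii), let $\mu=\lceil C_0\log M\rceil$ and take $\chi=\cos^{2\mu}(\pi t/2)$. We have $1-\chi=\overline{\beta_1}\,\zeta$, where

$$
\zeta=\tfrac14\beta_1\sum_{i=0}^{\mu-1}\cos^{2i}(\pi t/2)
$$

has degree at most $\mu\le N$. Since $1-\chi\le\min\{1,\mu|\beta_1|^2/4\}$, we have $|\zeta|\le\sqrt\mu/2$. Hence

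$$
|\langle g,(1-\chi)v\rangle|=|\langle\beta_1g,\zeta v\rangle|\le\tfrac12\sqrt\mu\,\|Q_{2N}\nabla_1Uh\|. \tag{7.5}
$$

We next show that $\chi f$ is essentially confined to the frequencies $|k|\le K$, where $K=M+7\mu$. The polynomials $f_i=(1-t^2)^if^{(i)}$ have degree at most $M+i$ and satisfy

$$
f_{i+1}=(1-t^2)f_i'+2i\,tf_i .
$$

Bernstein's inequality and $\|f\|_\infty\le M$ give $\|f_i\|_\infty\le M(M+3\mu)^i$ for $i\le\mu$. Repeated differentiation, together with $\cos(\pi t/2)\le1-t^2$, gives

$$
|\chi^{(i)}|\le(\pi\mu)^i\cos^{2\mu-i}(\pi t/2)\le(\pi\mu)^i(1-t^2)^\mu,\qquad i\le\mu .
$$

By Leibniz's rule, $\|(\chi f)^{(\mu)}\|_\infty\le MK^\mu$.

The derivatives of $\chi f$ of order less than $\mu$ vanish at $\pm1$. By Parseval's identity, its Fourier coefficients with $|k|>K$ therefore have norm at most $\sqrt2M\pi^{-\mu}\le1/(16\sqrt r)$. Using $\|\chi f\|\le1$ and $\|g\|\le\|h\|_1$, we obtain from (7.2) and (7.5) that

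$$
\|P_Mh\|\le\|Q_KUh\|+\tfrac12\sqrt\mu\,\|Q_{2N}\nabla_1Uh\|+\tfrac38r^{-1/2}\|h\|_1,\qquad h\in l^1. \tag{7.6}
$$

**Step IV (subsampling).** Apply Lemma 5.3 to $Q_{2N}\nabla_1U$, with $64\mu r$ in place of $r$, all $b_k'=0$, and $\gamma_k=C\mu r/(1+|k|)$. This selects at most $Cr\log^5M$ pairs of frequencies, with $\tau_B^2\le CN\log M$.

For $Q_KU$, let $b_k'$ be the part of the $k$th row on which $|n-\pi|k||\le r$. It is supported in $\{n<aM\}$ for a universal integer $a\ge2$. By Lemma 5.1(i), both $\|b_k'\|^2$ and $256r\|b_k''\|_\infty^2$ are at most

$$
\gamma_k=C\sqrt{r/(1+|k|)} .
$$

Apply Lemma 5.3 with $256r$ in place of $r$, $M'=aM$ and $\delta=1/(4\sqrt a)$. Here $\Gamma\le C\sqrt{rM}$ and $\tau_B^2\le CM$.

Let $\Omega(r,M)$ consist of all the frequencies selected in these two applications. It lies in $\{|k|\le CrM\}$ and has at most $C\sqrt{rM}\log^5M$ elements. Each application adds $\|h\|_1/(16\sqrt r)$ to the right side of (7.6), so

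$$
\|P_Mh\|\le C\sqrt{rM}(\log M)\|Q_{\Omega(r,M)}Uh\|+\frac{\|h\|_1}{2\sqrt r}+\delta\|P_{aM}h\|. \tag{7.7}
$$

**Step V (proof of (ii)).** We remove the last term by iteration. Put $r_i=(4a)^{-i}r$ and $M_i=a^iM$, and let $i_0$ be the first index with $r_{i_0}\le1$. Then

$$
r_iM_i=4^{-i}rM,\qquad\delta^ir_i^{-1/2}=2^{-i}r^{-1/2}.
$$

For $i<i_0$ we also have $M_i\le rM\le16M^2$, so $\log M_i\le C\log M$.

Apply (7.7) to $(r_i,M_i)$ for $i=0,\dots,i_0-1$, and finish with the trivial bound $\|P_{M_{i_0}}h\|\le r_{i_0}^{-1/2}\|h\|_1$. The total coefficient of $\|h\|_1$ is

$$
\Big(\sum_{i<i_0}2^{-i-1}+2^{-i_0}\Big)r^{-1/2}=r^{-1/2}.
$$

Thus $\Omega=\bigcup_{i<i_0}\Omega(r_i,M_i)$ is admissible. It lies in $\{|k|\le CrM\}$, and the bounds on $|\Omega|$ and $\tau$ follow by summing geometric series. $\square$

## 8 Appendix

*Proof of Lemma 5.1.* Note that $u_{0n}=\delta_{0n}$ and $u_{-k,n}=(-1)^nu_{kn}$. Part (iii) follows from (5.1), and part (iv) from the second bound in (5.2).

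For (i), we may assume by (iii) that $k\ge1$ and $n<20k$. With $z=\pi k$, (5.2) gives

$$
|u_{kn}|^2\le20J_\nu(z)^2\le C\min\Big\{z^{-2/3},\ \big(z\,|z-\sqrt{n(n+1)}|\big)^{-1/2}\Big\}.
$$

Use the first bound if $|z-n|\le1$, and the second otherwise.

For (ii) and (v), write $w=w_n$ and $A=A_n$. We use the interpolation inequality

$$
\|w'\|_{L^p(I)}\le C\big(|I|^{-1}\|w\|_{L^p(I)}+|I|\,\|w''\|_{L^p(I)}\big),\qquad p=2,\infty. \tag{8.1}
$$

Part (ii) is trivial for $|k|\le4d$. By symmetry and (iii), it remains to treat $k\ge d$ and $n<40k$, in which case $\pi k\ge\nu/13$. On $[\nu/13,\infty)$ put

$$
\rho=(|A|+\nu^{-2/3})^{1/2}.
$$

Since $|A'|\le C/\nu\le C\rho^3$, the function $1/\rho$ is Lipschitz with a universal constant. The two bounds in (5.2), used for $z\le2\nu$ and $z\ge2\nu$ respectively, give $|w|\le C\nu^{1/6}$. Combining this with $|w|\le|A|^{-1/4}$ gives

$$
|w|\le C\rho^{-1/2},\qquad|w''|\le C\rho^{3/2}.
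$$

On $I=[z,z+c/\rho(z)]$ the function $\rho$ is comparable to $\rho(z)$. So (8.1) gives $|w'|\le C\rho(z)^{1/2}$ there. It follows that

$$
|w(z+b)-w(z)|\le C\sqrt b \tag{8.2}
$$

for $0<b\le c/\rho(z)$. For larger $b$, both $1/\rho(z)$ and $1/\rho(z+b)$ are at most $Cb$, and (8.2) follows from the bound on $|w|$. Taking $z=\pi k$ and $b=\pi d$, we conclude that

$$
|u_{k+d,n}-u_{kn}|\le\frac{\sqrt{2\nu}}z|w(z+b)-w(z)|+\frac bz|u_{k+d,n}|\le C\sqrt{d/k}.
$$

For (v), consider $w^2+(w')^2/A$ on the half-line where $A>0$. Its derivative is $-(w')^2A'/A^2\le0$, and its limit at infinity is $1$. Since $A\le1$, it follows that $w^2+(w')^2\ge A$ there. As $|w''|\le|w|$, (8.1) gives

$$
|I|\min_IA\le\int_I\big(w^2+(w')^2\big)\le C|I|^{-2}\int_Iw^2.\qquad\square
$$

*Proof of Lemma 5.2.* Extend $\varphi_n$ and $W$ with period $2$, and put

$$
\Delta_u(t)=\varphi_n(t+u)+\varphi_n(t-u)-2\varphi_n(t).
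$$

Let $\kappa$ be the even Schwartz function with $\omega(\lambda)=\int\kappa(y)e^{-\mathrm i\pi\lambda y}dy$. Then

$$
V_N\varphi_n-\varphi_n=\tfrac12\int_{\mathbb R}\kappa(y)\Delta_{y/N}\,dy .
$$

It therefore suffices to show that $\int_{-1}^1|\Delta_u|W\le C((n+1)|u|+|u|^{1/2})$ for $u\ne0$.

Let $b=2|u|+(n+1)^2u^2$. The integral of $W^2$ over any translate of $\{t\in[-1,1]:1-|t|\le b\}$ is at most $C\sqrt b$. By (5.3) and the Cauchy–Schwarz inequality, this set contributes at most $C\sqrt b$. On its complement, (5.3) gives

$$
|\Delta_u(t)|W(t)\le C(n+1)^2u^2(1-|t|)^{-3/2}.
$$

The integral of this bound is at most $C(n+1)^2u^2b^{-1/2}\le C(n+1)|u|$. $\square$

For Lemma 5.3 we need the following special case of [7, Theorem 1.1], in which the sparsity parameter is $1$ and the tolerance is a small constant.

**Theorem 8.1** (Brugiapaglia, Dirksen, Jung and Rauhut). *Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^D$ with $\|X\|_\infty\le K$, where $K\ge1$. If $m\ge CK^2\log(eD)\log^2(2K)$, then with probability at least $1/2$,*

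$$
\Big|\frac1m\sum_{l=1}^m|\langle v,X_l\rangle|^2-\mathbb E|\langle v,X\rangle|^2\Big|\le\frac12
$$

*for all $v$ with $\|v\|_1\le1$ and $\mathbb E|\langle v,X\rangle|^2\le1$.*

On this event, every $v\in\mathbb C^D$ satisfies

$$
\big(\mathbb E|\langle v,X\rangle|^2\big)^{1/2}\le\|v\|_1+\sqrt2\max_l|\langle v,X_l\rangle|. \tag{8.3}
$$

Indeed, if the left side exceeds $\|v\|_1$, divide $v$ by it and apply the theorem.

*Proof of Lemma 5.3.* **Step I (finitely many columns).** Let $\mathcal C$ consist of $0,\dots,M'-1$ and the indices of the columns of $B$ with norm greater than $r^{-1/2}/(1+\tau_B)$. The squared column norms sum to at most $4R$, so

$$
|\mathcal C|\le M'+4Rr(1+\tau_B)^2 .
$$

If $h$ vanishes on $\mathcal C$, then $\|Bh\|+\tau_B\|B_Ih\|\le r^{-1/2}\|h\|_1$ for every $I$. By the triangle inequality, it suffices to prove (5.4) for $h$ supported in $\mathcal C$.

**Step II (flattening).** As in [5], let $H$ be the unitary discrete Fourier matrix of order $M'$, multiplied on the right by a diagonal matrix of independent random signs. By Hoeffding's inequality and a union bound over $RM'$ entries, we can fix the signs so that

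$$
\sqrt{M'}\,\|Hb_i'\|_\infty\le C\sqrt{L_B}\,\|b_i'\|\qquad\text{for all }i .
$$

Choose $i$ with probability $\gamma_i/\Gamma$, and define vectors in $\mathbb C^{\mathcal C}\oplus\mathbb C^{M'}$ by

$$
X=\sqrt{\frac\Gamma{\gamma_i}}\Big(\sqrt r\,b_i''|_{\mathcal C},\ \frac{\sqrt{M'}}\delta Hb_i'\Big),\qquad
v=\Big(\frac h{\sqrt r},\ \frac\delta{\sqrt{M'}}HP_{M'}h\Big).
$$

Then $\langle v,X\rangle=\sqrt{\Gamma/\gamma_i}\,(Bh)_i$, so $\mathbb E|\langle v,X\rangle|^2=\|Bh\|^2$. Also

$$
\|X\|_\infty^2\le C\delta^{-2}\Gamma L_B,\qquad\|v\|_1\le r^{-1/2}\|h\|_1+\delta\|P_{M'}h\| .
$$

Theorem 8.1 applies with $m\le C\delta^{-2}\Gamma L_B^4$. Let $I$ be the set of indices drawn in a successful trial. Then (8.3) gives (5.4).

If all $b_i'$ vanish, omit the second components of $X$ and $v$. Then $\|X\|_\infty^2\le\Gamma$, which gives the final assertion. $\square$
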